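\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Exact Berry--Esseen Rates for AR(1) Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We determine the accuracy of the normal approximation to the pooled least squares estimator in an AR(1) panel with $N$ independent series of length $T$. Shen and Pang (2016) obtained the bound $O(N^{-1/3})$ for large $T$ and finite fourth moments. For innovations with a bounded moment of order $2+\delta$, $0<\delta\le1$, we find the worst-case error up to constants, simultaneously for all $N\ge1$, $T\ge2$ and all real coefficients $\rho$. For $|\rho|\le1$ it is $\{N+NT(1-|\rho|)\}^{-1/2}+(NT)^{-\delta/2}$. For $|\rho|>1$ it has three terms and can be as small as $N^{-1}$. We also prove a uniform one-term Edgeworth expansion, and an approximation by the exact law under normal innovations that is sharp up to an exponentially small term. Neither requires smoothness of the innovation law. At the unit root, with three moments, the error is asymptotic to $2/(3\sqrt{\pi eN})$ as $N,T\to\infty$, whatever the innovation law.

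\section{Introduction}

In the first-order autoregression
\[
y_t=\rho y_{t-1}+\varepsilon_t,\qquad t=1,\dots,T,
\]
the limit law of the least squares estimator (LSE) changes with $\rho$. It is normal for $|\rho|<1$ (Mann and Wald (1943)), and remains so if $\rho\uparrow1$ with $T(1-\rho)\to\infty$ (Giraitis and Phillips (2006), Phillips and Magdalinos (2007)). Within $O(1/T)$ of unity it is a Brownian functional (White (1958), Chan and Wei (1987), Phillips (1987)). Mildly explosive roots give a Cauchy limit (Phillips and Magdalinos (2007)). For a fixed explosive root the answer depends on the law of the innovations (Anderson (1959)).

Pooling independent series removes these differences. Consider the panel
\begin{equation}\label{model}
y_{it}=\rho y_{i,t-1}+\varepsilon_{it},\qquad y_{i0}=0,\qquad t=1,\dots,T,\quad i=1,\dots,N,
\end{equation}
with i.i.d.\ innovations of mean zero and variance one. Levin and Lin (1992) proved asymptotic normality of the pooled LSE at $\rho=1$, and Shen and Pang (2016) treated the other regimes. The main result of the latter paper, its Theorem 2.1, assumes that the numerator and denominator of each series converge, with some of their moments, as $T\to\infty$. It bounds the error of the normal approximation by $O(N^{-1/3})$ for large $T$, under hypotheses that force $E\varepsilon_{11}^4<\infty$. For uniform inference by other estimators, in models with individual effects, see Chao and Phillips (2017).

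The exponent $1/3$ comes from treating numerator and denominator separately, as in Michel and Pfanzagl (1971). With enough moments, the order $N^{-1/2}$ is available from general results on ratios and smooth functions of independent sums (Novak (1996), Chen and Shao (2007), Pinelis and Molzon (2016)). These results regard each series as one observation and gain nothing from its length. Closest to our work are the bounds of G\"otze and Tikhomirov (1999, 2002), who compare quadratic forms with their Gaussian counterparts and give applications to autoregressions; see also Privault and Serafin (2020). G\"otze and Tikhomirov assume three moments when the diagonal of the form vanishes, and six otherwise. The forms that describe the LSE have a nonzero diagonal, and their variance is infinite without a fourth moment.

Finer results are known in special settings. Kim and Park (2017) and Es-Sebaiy and Alazemi (2023) treat ratios of Gaussian functionals. For one stationary series, Edgeworth expansions were obtained by Phillips (1977) under normality and by Bose (1988) under a Cram\'er condition. Liang (2017) gives one-term expansions for panel unit root statistics.

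The aim of this paper is to find the true order of the error as a function of $N$, $T$, $\rho$ and the moment order $2+\delta\in(2,3]$. We prove upper and lower bounds that match for every $(N,T,\rho)$. Two effective sample sizes appear. One controls the distance from the Gaussian-innovation model to the normal limit, and the other controls the effect of the innovation law. With three moments the error is at most $CN^{-1/2}$ uniformly in $T$ and $\rho$. It is of smaller order for long stationary, mildly integrated and mildly explosive panels.

Section 2 states and proves the main theorem. Section 3 applies it to the individual regimes and to confidence sets.

\section{Exact asymptotics for the LSE of $\rho$}

Let $N\ge1$, $T\ge2$ and $\rho\in\mathbb R$. The LSE in model \eqref{model} is
\[
\hat\rho=\frac{\sum_{i=1}^N\sum_{t=1}^Ty_{it}y_{i,t-1}}{\sum_{i=1}^N\sum_{t=1}^Ty_{i,t-1}^2},
\]
with $\hat\rho=0$ if the denominator vanishes. Put
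\[
V=V_T(\rho)=E\sum_{t=1}^Ty_{1,t-1}^2=\sum_{l=0}^{T-2}(T-1-l)\rho^{2l},
\]
\[
Z=\sqrt{NV}(\hat\rho-\rho),\qquad \kappa=\frac{V_T'(\rho)}{\sqrt{NV^3}}.
\]
The statistic $Z$ is the ratio for which Shen and Pang prove their $N^{-1/3}$ bound. Let $r=\min(|\rho|,1/|\rho|)$, with $1/0=\infty$, and define
\[
k=\min\Big(T,\frac1{1-r}\Big),\qquad
n=\begin{cases}NT,&|\rho|\le1,\\ Nk,&|\rho|>1,\end{cases}\qquad M=\frac nk .
\]
One may think of $k$ as the memory length, $n$ as the number of innovations that matter, and $M$ as the number of nearly independent blocks. Explicitly, $M=N\max\{1,T(1-|\rho|)\}$. The rate is
\begin{equation}\label{rate}
R=\begin{cases}
M^{-1/2}+n^{-\delta/2},&|\rho|\le1,\\[2pt]
N^{-1/2}(T/k)|\rho|^{1-T}+N^{-1}+n^{-\delta/2},&|\rho|>1.
\end{cases}
\end{equation}

Fix $0<\delta\le1$ and $K\ge2$, and put $p=2+\delta$. Let $\cF$ be the class of laws with mean zero, variance one and $p$th absolute moment at most $K$. It contains the standard normal law $\Phi$, whose density is denoted by $\phi$. Write $P_F$ when the innovations are i.i.d.\ with law $F$, and set
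\[
\Delta(F)=\sup_x|P_F(Z\le x)-\Phi(x)|,\qquad G(x)=P_\Phi(Z\le x).
\]

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $\delta$ and $K$, such that (1)--(3) hold for all $N\ge1$, $T\ge2$ and $\rho\in\mathbb R$.

\noindent(1) The worst-case error has exact order $R$:
\[
cR\le\sup_{F\in\cF}\Delta(F)\le CR .
\]
(2) For every $F\in\cF$,
\begin{equation}\label{edge}
\sup_x\Big|P_F(Z\le x)-\Phi(x)-\frac\kappa2(1+x^2)\phi(x)\Big|\le C\big(M^{-1}+n^{-\delta/2}\big).
\end{equation}
(3) For every $F\in\cF$,
\begin{equation}\label{comp}
\sup_x|P_F(Z\le x)-G(x)|\le C\big(n^{-\delta/2}+e^{-cM}\big).
\end{equation}
If $M\ge C$, the left side is at least $cn^{-\delta/2}$ for some $F\in\cF$.

\noindent(4) If $F$ is any fixed law with mean zero and variance one, then $\Delta(F)\to0$ along every sequence of triples $(N,T,\rho)$ with $M\to\infty$. For $F=\Phi$ the condition $M\to\infty$ is also necessary.
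\end{theorem}

\begin{remark}
The upper bounds in (1)--(3) are proved for independent innovations with possibly different laws in $\cF$. Lattice laws are allowed. The lower bounds concern the worst law in $\cF$, which may depend on $(N,T,\rho)$. We do not claim that the term $e^{-cM}$ in \eqref{comp} is needed.
\end{remark}

\begin{remark}
The proof of \eqref{comp} uses three classical tools: Lindeberg's replacement method, the symmetrization of G\"otze (1979), and band-limited majorants of Beurling--Selberg type (see Vaaler (1985)). While one innovation is replaced, a distant part of the sample provides the smoothing. An interpolation inequality then controls the diagonal of the quadratic form without further moments.
\end{remark}

We first fix conventions. Unless stated otherwise, $c$ and $C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\delta$ and $K$. The constant $M_0$ is large and may be increased finitely many times. Multiplying $y_{it}$ and $\varepsilon_{it}$ by $(-1)^t$ changes $(\rho,Z,\kappa)$ into $(-\rho,-Z,-\kappa)$. Our upper bounds allow different laws and our lower bounds use symmetric ones, so we assume $\rho\ge0$ for the rest of this section.

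Order the indices $j=(i,t)$ lexicographically. Let $\varepsilon$ be the vector of innovations, $g$ a standard normal vector of the same length, and $e_j$ the coordinate vectors. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\Lambda$ be the $T\times T$ matrix with $\Lambda_{ts}=\rho^{t-1-s}$ for $s<t$ and zeros elsewhere. Put
\[
L=\frac{I_N\otimes\Lambda}{\sqrt{NV}},\qquad A=\frac{L+L^\top}2,\qquad B=L^\top L,\qquad H=A-xB,
\]
and $Q_x(\xi)=\xi^\top H\xi$. Then $A$ has zero diagonal, $\tr B=\|L\|_F^2=2\|A\|_F^2=1$, and $Z=\varepsilon^\top A\varepsilon/|L\varepsilon|^2$ when $L\varepsilon\ne0$. Since $L\varepsilon=0$ implies $Q_x(\varepsilon)=0$,
\begin{equation}\label{sandwich}
\{Q_x(\varepsilon)<0\}\subset\{Z\le x\}\subset\{Q_x(\varepsilon)\le0\}.
\end{equation}
As $H\neq0$ for every $x$, the function $G$ is continuous. From $d\Lambda/d\rho=\Lambda^2$ we get
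\[
\kappa=2\tr(L^\top L^2),\qquad
\zeta:=\frac{V''}{2NV^2}=\tr\{(L^\top)^2L^2\}+2\tr(L^\top L^3).
\]
Put $\mu=\tr B^2$. Powers of $L$ have zero trace, so expanding the products gives
\begin{equation}\label{traces}
\tr(AB)=\kappa/2,\qquad \tr A^3=3\kappa/8,\qquad \tr A^4=\zeta/4+\mu/8 .
\end{equation}
Finally, for $j=(i,t)$ let $d_j=1$ if $\rho\le1$, and $d_j=r^{\min(t-1,T-t)}$ if $\rho>1$. Then $d_j\le1$ and $\sum_jd_j\le2n$.

\begin{lemma}\label{matrix}
(1) $NV\asymp nk\max(1,\rho)^{2T-4}$.

\noindent(2) Row $j$ and column $j$ of $L$ have Euclidean norm at most $Cd_jn^{-1/2}$ and $\ell^1$ norm at most $Cd_jM^{-1/2}$. The same holds for $H$ if $|x|\le\sqrt M$. Moreover,
\[
\|L\|\le CM^{-1/2},\qquad B_{jj}\le Cd_j^2/n,\qquad 0\le\kappa\le CM^{-1/2},\qquad \mu\le C/M .
\]
(3) If $T\ge3$ and $\rho\ge1/2$, then $\kappa$ has the order of the first term in \eqref{rate}. Otherwise $R\asymp n^{-\delta/2}$. In all cases $R\asymp\kappa+M^{-1}+n^{-\delta/2}$.

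\noindent(4) If $\rho>1$, then $\mu\ge c/N$ and $0\le\zeta\le C\kappa^2$.
\end{lemma}

\begin{proof}
(1) We have $\sum_{l<T}r^l\le k$ and $\sum_{l<T}(l+1)r^l\le k^2$. Since $r\ge1-1/k$, also $r^l\ge e^{-1}$ for $0\le l\le k-1$. For $\rho>1$ write $V=\rho^{2T-4}\sum_{l=0}^{T-2}(l+1)r^{2l}$. The upper bounds follow. For the lower bounds keep the terms with $l\le(k-1)/2$.

(2) By (1), the entry $(t,s)$, $s<t$, of a diagonal block of $L$ has order
\begin{equation}\label{entries}
(nk)^{-1/2}r^{t-1-s}\quad(\rho\le1),\qquad (nk)^{-1/2}r^{T-t}r^{s-1}\quad(\rho>1).
\end{equation}
Summation gives the bounds on rows and columns, and Schur's test gives the bound on $\|L\|$. Hence $Be_j=L^\top Le_j$ has Euclidean norm at most $Cd_j(nM)^{-1/2}$ and $\ell^1$ norm at most $Cd_j/M$. This proves the claim for $H$. Also $B_{jj}=|Le_j|^2$. Since $\|L\|_F=1$, any product $\Pi$ of $q\ge2$ factors $L$ or $L^\top$ satisfies
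\begin{equation}\label{word}
|\tr\Pi|\le\|L\|^{q-2}.
\end{equation}
This bounds $\kappa$ and $\mu$.

(3) Let $T\ge3$. For $1/2\le\rho\le1$ the argument in (1), keeping the terms with $1\le l\le\max\{1,(k-1)/2\}$, gives $V'\asymp Tk^2$. Thus $\kappa\asymp M^{-1/2}$. Next, $\rho V'/(2V)$ is the mean of $l$ under the weights $(T-1-l)\rho^{2l}$. This mean is nondecreasing in $\rho$ and equals $(T-2)/3$ at $\rho=1$. So for $\rho>1$ and all $T\ge2$,
\begin{equation}\label{deriv}
\tfrac23(T-2)\le\rho V'/V\le2(T-2),\qquad 0\le\rho^2V''/V\le4(T-2)^2 .
\end{equation}
With (1), this gives the order of $\kappa$ for $T\ge3$. If $T=2$ or $\rho<1/2$, then $k\le2$. In that case $M\asymp n$, and both $\kappa$ and the first term of $R$ are $O(n^{-1/2})$.

(4) The bound on $\zeta$ follows from \eqref{deriv}. Let $m=\max(1,\lfloor k/2\rfloor)$. By \eqref{entries}, all entries in the lower left $m\times m$ corner of a block of $L$ are at least $c(nk)^{-1/2}$. Hence $\|L\|\ge cN^{-1/2}$ and $\mu\ge N\|L\|^4\ge c/N$.
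\end{proof}

The next two lemmas concern normal innovations. We fix a small absolute constant $c_0\in(0,1)$. For $|x|\le c_0\sqrt M$ we then have $\|xB\|_F\le Cc_0$ and
\begin{equation}\label{sigma}
\sigma^2:=2\|H\|_F^2=1-2x\kappa+2x^2\mu\in[1/2,2].
\end{equation}

\begin{lemma}\label{gauss}
Let $M\ge M_0$ and $|x|\le c_0\sqrt M$. Then
\begin{equation}\label{gcf}
|Ee^{\ii uQ_x(g)}|\le(1+u^2/M)^{-cM},\qquad u\in\mathbb R,
\end{equation}
the density of $Q_x(g)$ is at most $C$, and $1-G(|x|)+G(-|x|)\le2e^{-cx^2}$. Moreover,
\begin{gather}
\sup_{x\in\mathbb R}\Big|G(x)-\Phi(x)-\frac\kappa2(1+x^2)\phi(x)\Big|\le\frac CM,\label{g1}\\
G(-1)-\Phi(-1)=\phi(1)(\kappa+\mu/2-\zeta)+O(\kappa^2+M^{-3/2}).\label{g2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\lambda=M^{-1/2}$. The variable $W=Q_x(g)+x$ has the law of $\sum_l\theta_l(g_l^2-1)$, where the eigenvalues $\theta_l$ of $H$ satisfy $|\theta_l|\le C\lambda$ and $2\sum\theta_l^2=\sigma^2$. Its characteristic function has modulus $\prod_l(1+4u^2\theta_l^2)^{-1/4}$. Concavity of the logarithm gives \eqref{gcf}. For $M\ge M_0$ the right side of \eqref{gcf} is at most $C(1+|u|)^{-10}$, which bounds the density. Also $Ee^{sW}\le e^{2s^2}$ for $|s|\le c/\lambda$. Since $G(x)=P(W\le x)$, Chernoff's inequality gives the tail bound.

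The third and fourth cumulants of $W/\sigma$ are
\[
\gamma_3=8\sigma^{-3}\tr H^3=O(\lambda),\qquad \gamma_4=48\sigma^{-4}\tr H^4=O(\lambda^2).
\]
For $|u|\le\lambda^{-1/3}$, Taylor expansion of the logarithm and then of the exponential gives
\[
Ee^{\ii uW/\sigma}=e^{-u^2/2}\Big\{1+\frac{\gamma_3(\ii u)^3}6+\frac{\gamma_4(\ii u)^4}{24}+\frac{\gamma_3^2(\ii u)^6}{72}+O\big(\lambda^3(|u|^5+|u|^9)\big)\Big\}.
\]
In the inversion formula for distribution functions, the range $|u|>\lambda^{-1/3}$ contributes $O(\lambda^3)$, by the bound $C|u|^{-10}$. Thus, with $z=x/\sigma$,
\begin{multline}\label{g3}
G(x)=\Phi(z)-\phi(z)\Big\{\frac{\gamma_3}6(z^2-1)+\frac{\gamma_4}{24}(z^3-3z)\\
+\frac{\gamma_3^2}{72}(z^5-10z^3+15z)\Big\}+O(\lambda^3).
\end{multline}
By \eqref{traces}, \eqref{word} and \eqref{sigma},
\[
z=x+\kappa x^2+O(\lambda^2|x|^3),\qquad \gamma_3=3\kappa+O(\lambda^2|x|).
\]
Expand \eqref{g3} about $x$. Every point between $x$ and $z$ has modulus at least $|x|/\sqrt2$, so the Gaussian factors absorb the powers of $x$. We obtain
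\[
G(x)=\Phi(x)+\kappa x^2\phi(x)-\tfrac12\kappa(x^2-1)\phi(x)+O(\lambda^2).
\]
This is \eqref{g1} for $|x|\le c_0\sqrt M$. The tail bound and monotonicity cover the remaining $x$.

At $x=-1$ we have $z=-1+\kappa+\mu+O(\kappa^2+\lambda^3)$ and $\gamma_4=12\zeta+6\mu+O(\lambda^3)$. Both $\gamma_3$ and $z^2-1$ are $O(\kappa+\lambda^2)$. Substitution in \eqref{g3} gives \eqref{g2}.
\end{proof}

\begin{lemma}\label{small}
For every $M_1<\infty$, $\Delta(\Phi)$ is bounded away from zero over all $(N,T,\rho)$ with $M\le M_1$.
\end{lemma}

\begin{proof}
Suppose that $\Delta(\Phi)\to0$ along a sequence with $M\le M_1$. After passing to a subsequence, $N$ is constant and one of three cases occurs.

(a) $T$ is constant. We may assume $L\to L_*$, a nonzero strictly lower triangular matrix. Then $Z$ converges in law to $Z_*=g^\top L_*g/|L_*g|^2$. Let $j$ index the last nonzero row of $L_*$. Column $j$ vanishes, so $Z_*$ is affine in $g_j$ with slope $(L_*g)_j/|L_*g|^2$. This slope is almost surely nonzero and is homogeneous of degree $-1$ in the other $NT-1$ coordinates. Hence $E|Z_*|^{NT}=\infty$, and $Z_*$ is not normal.

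(b) $T\to\infty$ and $T(\rho-1)\to\infty$. Let $a$ and $b$ be the unit vectors proportional to $(r^{s-1})_{s\le T}$ and $(r^{T-t})_{t\le T}$. The matrix $\Lambda$ is a positive multiple of the strictly lower triangular part of $ba^\top$. Both $\sum_{s>T/2}a_s^2$ and $\sum_{t\le T/2}b_t^2$ are at most $r^{2\lfloor T/2\rfloor}$, which tends to zero. Therefore $\|V^{-1/2}\Lambda-ba^\top\|_F\to0$ and $a^\top b\to0$. It follows that $Z$ converges in law to $\sqrt N\sum_iu_iv_i/\sum_iu_i^2$, with independent standard normal $u_i,v_i$. This is Student's law with $N$ degrees of freedom, which is not normal.

(c) $T\to\infty$ and $T|\rho-1|$ is bounded. Here constants may depend on the sequence, but not on the number $h$ below. By Lemma \ref{matrix}, $NV\asymp T^2$. Fix a large $h$ and put $\rho_h=\rho-h/\sqrt{NV}$. For large $T$ we have $\rho_h\in(0,1)$ and $T(1-\rho_h)\asymp h$. So $V_T(\rho_h)\le CV/h$, and the value of $M$ at $\rho_h$ is at least $ch$.

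Let $P'$ and $P$ be the Gaussian laws of the data under $\rho_h$ and $\rho$, and let $\mathcal E=\{\hat\rho\le\rho_h\}$. By \eqref{g1}, $P'(\mathcal E)\ge1/4$. The Kullback--Leibler divergence is
\[
\mathrm{KL}(P'\|P)=(\rho-\rho_h)^2NV_T(\rho_h)/2\le Ch .
\]
The entropy inequality $P'(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(P'\|P)+\log2$ gives $G(-h)=P(\mathcal E)\ge e^{-Ch}$. For large $h$ this exceeds $2\Phi(-h)$, contradicting $\Delta(\Phi)\to0$.
\end{proof}

The last lemma replaces a smoothness assumption on the innovations.

\begin{lemma}\label{cf}
Let $\Gamma$ be a symmetric matrix on a subset $D$ of the indices, with
\[
\sum_l\Gamma_{jl}^2\le\frac{C_*}n,\quad\sum_l|\Gamma_{jl}|\le\frac{C_*d_j}{\sqrt M}\quad(j\in D),\qquad\sum_{j\ne l}\Gamma_{jl}^2\ge\frac1{C_*}.
\]
Let $\xi_j$, $j\in D$, be independent with laws in $\cF$. There is $c=c(\delta,K,C_*)>0$ such that, for every real vector $\beta$ and all $|u|\le c\sqrt n$,
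\[
\big|E\exp\{\ii u(\xi^\top\Gamma\xi+\beta^\top\xi)\}\big|\le e^{-cu^2}+e^{-cM}.
\]
\end{lemma}

\begin{proof}
Averaging over random partitions gives a partition $D=I\cup J$ with $\sum_{j\in I,l\in J}\Gamma_{jl}^2\ge1/(4C_*)$. Choose $b\ge2$ with $Kb^{-\delta}\le1/4$. Let $\mathcal H$ be generated by the variables $\xi_l\one\{|\xi_l|>b\}$, $l\in J$. Let $\xi_J'$ be a conditionally independent copy of $\xi_J$ given $\mathcal H$, with $(\xi_J,\xi_J')$ independent of $\xi_I$.

The differences $\tilde\xi_l=\xi_l-\xi_l'$ are independent, symmetric and bounded by $2b$. We have $E\xi_l^2\one\{|\xi_l|\le b\}\ge3/4$, $|E\xi_l\one\{|\xi_l|\le b\}|\le1/8$ and $P(|\xi_l|\le b)\ge3/4$. Consequently $1\le E\tilde\xi_l^2\le2$.

Put $X=\xi^\top\Gamma\xi+\beta^\top\xi$ and $Y_j=\sqrt n\sum_{l\in J}\Gamma_{jl}\tilde\xi_l$, and let $\varphi_j$ be the characteristic function of $\xi_j$. Writing the squared modulus with the copy $\xi'_J$ and integrating over $\xi_I$ first, we get
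\begin{equation}\label{sym}
|Ee^{\ii uX}|^2\le E\big|E(e^{\ii uX}\mid\xi_I,\mathcal H)\big|^2\le E\prod_{j\in I}|\varphi_j(2uY_j/\sqrt n)|.
\end{equation}
The assumptions give $\sum_{j\in I}EY_j^2\ge cn$ and $EY_j^4\le CEY_j^2$. Let $\psi$ be the even continuous function that equals $y^2$ on $[0,a]$, is linear on $[a,2a]$, and vanishes beyond $2a$. For a large constant $a$,
\[
E\psi(Y_j)\ge EY_j^2-a^{-2}EY_j^4\ge\tfrac12EY_j^2 .
\]
So $S=\sum_{j\in I}\psi(Y_j)$ has mean at least $cn$. Changing one $\tilde\xi_l$ changes $S$ by at most $Cd_l\sqrt{n/M}$, and the squares of these bounds sum to at most $Cn^2/M$. The bounded differences inequality (McDiarmid (1989)) gives
\[
P(S\le ES/2)\le\exp\{-c(ES)^2M/n^2\}\le e^{-cM}.
\]
Since $|\varphi_j(z)-1+z^2/2|\le K|z|^p$, we have $|\varphi_j(z)|\le e^{-z^2/4}$ for $|z|\le c$. For $|u|\le c\sqrt n$, the $j$th factor in \eqref{sym} is therefore at most $\exp\{-u^2\psi(Y_j)/n\}$. Hence $|Ee^{\ii uX}|^2\le Ee^{-u^2S/n}\le e^{-cu^2}+e^{-cM}$. Take square roots.
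\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1--4 prove the upper bounds, Steps 5 and 6 the lower bounds, and Step 7 part (4). The upper bounds are trivial for $M<M_0$, so let $M\ge M_0$ in Steps 1--5. In Steps 1--3 fix $x$ with
\[
|x|\le x_0:=\min(c_0\sqrt M,\ n^{\delta/4}).
\]

\medskip\noindent{\it Step 1: a distant set of indices.}
We construct a symmetric matrix $\bar H$ by setting some off-diagonal entries of $H$ to zero, with
\begin{equation}\label{band}
\|H-\bar H\|_F\le Ce^{-M/8}.
\end{equation}
For each $j$ we also find a set $D_j\not\ni j$ such that $\bar H_{jl}=0$ for $l\in D_j$, and such that the restriction of $\bar H$ to $D_j$ satisfies the hypotheses of Lemma \ref{cf} with an absolute $C_*$.

If $N\ge2$, take $\bar H=H$ and let $D_j$ consist of all series other than the one containing $j$. The restriction of $A$ to $D_j$ has squared Frobenius norm at least $1/4$.

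If $N=1$, then $\rho<1$ and $M=T(1-\rho)\le T$. Delete the entries with $|t-s|>T/4$. Since $0\le B_{ts}\le k\rho^{|t-s|}/V$ and $|x|k\le C\sqrt V$, we have $|H_{ts}|\le CV^{-1/2}\rho^{|t-s|-1}$ for $t\ne s$. Therefore
\[
\|H-\bar H\|_F^2\le C\rho^{T/2-2}\le C\rho^{T/4}\le Ce^{-M/4}.
\]
Let $D_j$ be the first or the last $\lfloor T/4\rfloor$ time points, whichever set is farther from $j$. Its distance from $j$ exceeds $T/4$, and no entry inside it was deleted. The restriction of $A$ to $D_j$ has squared Frobenius norm $V_{\lfloor T/4\rfloor}(\rho)/(2V)\ge c$, by Lemma \ref{matrix}(1).

In both cases $A$ has zero diagonal and $\|xB\|_F\le Cc_0$. For small $c_0$ this gives the last hypothesis of Lemma \ref{cf}. The other two follow from Lemma \ref{matrix}(2).

\medskip\noindent{\it Step 2: smoothing.}
Let $\Omega=\min(c_1\sqrt n,e^{c_1M})$ with a small $c_1>0$. For large $M_0$ we have $\Omega\ge1$. Let $q_0$ be the probability density proportional to $\{\sin(z/4)/z\}^4$, and let
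\[
q_1(z)=\frac{z-\sin z}{z^3}=\frac12\int_0^1(1-u)^2\cos(uz)\,du\asymp\frac1{1+z^2}.
\]
Both have bounded Fourier transforms supported in $[-1,1]$. For a large $C$, the functions $f_\pm(z)=\int_{\Omega z}^\infty q_0(v)\,dv\pm Cq_1(\Omega z)$ satisfy
\begin{gather}
f_-(z)\le\one\{z<0\}\le\one\{z\le0\}\le f_+(z),\qquad f_+(z)-f_-(z)\le\frac C{1+\Omega^2z^2},\label{maj}\\
f_\pm'(z)=\int_{-\Omega}^\Omega e^{\ii uz}m_\pm(u)\,du,\qquad|m_\pm|\le C.\label{four}
\end{gather}
By the density bound in Lemma \ref{gauss}, $E(f_+-f_-)(Q_x(g))\le C/\Omega$. Let $f$ be either of $f_\pm$. It is $C\Omega$-Lipschitz, and $H-\bar H$ has zero diagonal. By \eqref{band}, replacing $H$ by $\bar H$ changes $Ef(Q_x(\varepsilon))$ and $Ef(Q_x(g))$ by at most $C\Omega e^{-M/8}\le Ce^{-cM}$. In view of \eqref{sandwich}, the bound \eqref{comp} at the point $x$ will follow from
\begin{equation}\label{goal}
|Ef(\varepsilon^\top\bar H\varepsilon)-Ef(g^\top\bar Hg)|\le Cn^{-\delta/2}.
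\end{equation}

\medskip\noindent{\it Step 3: replacement.}
Take $g$ independent of $\varepsilon$, and replace the coordinates of $\varepsilon$ by those of $g$ one at a time. At step $j$ the current vector $\xi$ has independent coordinates with laws in $\cF$. Write
\[
\xi^\top\bar H\xi=U+\ell\xi_j+h\xi_j^2,\qquad\ell=2\sum_{l\ne j}\bar H_{jl}\xi_l,\qquad h=-xB_{jj},
\]
where $U$ does not involve $\xi_j$. Let $\cG$ be generated by the $\xi_l$ with $l\notin D_j\cup\{j\}$, and put $\Psi(z)=E\{f(U+z)\mid\cG\}$. By Step 1, $\ell$ is $\cG$-measurable, so $Ef(\xi^\top\bar H\xi)=E\Psi(\ell\xi_j+h\xi_j^2)$. We have $|\Psi|\le C$. By \eqref{four} and Lemma \ref{cf}, applied conditionally on $\cG$,
\begin{equation}\label{smooth}
|\Psi^{(q)}(z)|\le C\int_{-\Omega}^\Omega|u|^{q-1}(e^{-cu^2}+e^{-cM})\,du\le C,\qquad1\le q\le12,
\end{equation}
provided $c_1$ is small. For real $v$ put $z=\ell v+hv^2$, $s=|v|(|\ell|+|h|^{1/2})$ and
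\[
\mathcal R(v)=\Psi(z)-\Psi(0)-\Psi'(0)z-\tfrac12\Psi''(0)\ell^2v^2 .
\]
The variables $\varepsilon_j$ and $g_j$ are independent of $\cG$ and have the same first two moments. So step $j$ changes the expectation by at most $E|\mathcal R(\varepsilon_j)|+E|\mathcal R(g_j)|$. We claim that, for $\xi_j=\varepsilon_j$ or $g_j$,
\begin{equation}\label{claim}
E|\mathcal R(\xi_j)|\le C\big(E|\ell|^p+B_{jj}^{p/2}\big).
\end{equation}

Note that $|z|\le\max(s,s^2)$, and that $|z^2-\ell^2v^2|\le2s^3$ when $s\le1$. Hence
\begin{equation}\label{taylor}
|\mathcal R(v)|\le\begin{cases}
s^3\big(|\Psi''(0)|+\sup_{[-1,1]}|\Psi'''|\big),&s\le1,\\[2pt]
|\Psi(z)-\Psi(0)|+s^2\big(|\Psi'(0)|+|\Psi''(0)|\big),&s>1.
\end{cases}
\end{equation}
By \eqref{smooth}, $|\mathcal R(v)|\le Cs^p$. This proves \eqref{claim} for $|x|\le8$.

For $|x|>8$ we must cancel the factor $|x|^{p/2}$ in $|h|^{p/2}$. Put
\[
\eta=P(|U-EU|>|x|/4\mid\cG)+x^{-2}\le2 .
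\]
The off-diagonal part of $U$ has mean zero and variance at most $2$. The centered diagonal part is $-x\sum_{l\ne j}B_{ll}(\xi_l^2-1)$. For independent centered $X_l$ and $1\le q\le2$, von Bahr and Esseen (1965) proved $E|\sum X_l|^q\le2\sum E|X_l|^q$. Use this with $q=p/2$, together with Markov's inequality. Since $|x|\le n^{\delta/4}$,
\begin{equation}\label{eta}
E\eta\le Cx^{-2}+C\sum_lB_{ll}^{p/2}\le C(x^{-2}+n^{-\delta/2})\le Cx^{-2}.
\end{equation}
Now $EU=-x(1-B_{jj})$, and $B_{jj}\le1/4$ for large $M_0$. If $|U-EU|\le|x|/4$ and $|y|\le|x|/4$, then $U+y$ has the sign of $-x$ and modulus at least $|x|/4$. By \eqref{maj},
\begin{equation}\label{flat}
|\Psi(y)-\one\{x>0\}|\le C\eta,\qquad|y|\le|x|/4 .
\end{equation}
Let $|y|\le1$ and $0<\tau\le1$. By \eqref{smooth} and \eqref{flat}, the Taylor polynomial of degree $11$ of $\Psi-\one\{x>0\}$ at $y$ is bounded by $C(\eta+\tau^{12})$ on $[y,y+\tau]$. Equivalence of norms on polynomials gives $\tau^q|\Psi^{(q)}(y)|\le C(\eta+\tau^{12})$ for $1\le q\le 11$, as in the Landau--Kolmogorov inequality. With $\tau=(\eta/2)^{1/12}$ we find
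\[
|\Psi^{(q)}(y)|\le C\eta^{3/4},\qquad q=1,2,3,\quad|y|\le1 .
\]
Return to \eqref{taylor}. If $1<s^2\le|x|/4$, then $|\Psi(z)-\Psi(0)|\le C\eta$ by \eqref{flat}. If $s^2>|x|/4$, this difference is bounded, and so is at most $C|x|^{-p/2}s^p$. In all cases
\[
|\mathcal R(v)|\le C\big(\eta^{3/4}+|x|^{-p/2}\big)|v|^p\big(|\ell|^p+|x|^{p/2}B_{jj}^{p/2}\big).
\]
By \eqref{eta} and Jensen's inequality, $E\eta^{3/4}\le C|x|^{-3/2}\le C|x|^{-p/2}$. Using $\eta\le2$ for the term with $|\ell|^p$, we obtain \eqref{claim}.

The Marcinkiewicz--Zygmund inequality gives $E|\ell|^p\le C(\sum_l\bar H_{jl}^2)^{p/2}$. By Lemma \ref{matrix}(2), the right side of \eqref{claim} is at most $Cd_jn^{-p/2}$. Summing over $j$ proves \eqref{goal}.

\medskip\noindent{\it Step 4: the upper bounds.}
We have proved the bound \eqref{comp} for $|x|\le x_0$. By Lemma \ref{gauss},
\[
1-G(x_0)+G(-x_0)\le2e^{-cx_0^2}\le C(n^{-\delta/2}+e^{-cM}).
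\]
Monotonicity of distribution functions extends the bound to all $x$. Combining \eqref{comp} with \eqref{g1} gives \eqref{edge}. The upper bound in (1) now follows from Lemma \ref{matrix}(3).

\medskip\noindent{\it Step 5: the lower bound in (3).}
We add rare outliers to normal innovations and show that one outlier drives $Z$ close to zero. Let $w$ be a large number to be fixed later; constants in this step do not depend on $w$. Put $\alpha=10^{-4}w^{-p}n^{-\delta/2}$. Let $\chi_j$ be i.i.d.\ symmetric variables in $\{0,\pm1\}$, independent of $g$, with $P(\chi_j\ne0)=\alpha/n$. Set
\[
\xi_j=g_j+w\sqrt n\,\chi_j .
\]
Minkowski's inequality gives $E|\xi_j|^p\le2$, and $E\xi_j^2\ge1$. The standardized law $F$ of $\xi_j$ therefore lies in $\cF$. Since $Z$ is scale invariant, we may compute it from $\xi$.

Let $S=\{j:d_j\ge w^{-3}\}$. By the definition of $d_j$,
\[
|S|\le Cn\log w,\qquad\sum_{j\notin S}d_j\le2nw^{-3}.
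\]
Let $S_1=\{j:|Le_j|\ge c_2n^{-1/2}\}$. We have $\sum_j|Le_j|^2=1$ and $\sum_j|Le_j|\le C\sqrt n$. For small $c_2$, the indices in $S_1$ thus carry at least half of the first sum. As $|Le_j|\le Cd_jn^{-1/2}$, it follows that $|S_1|\ge cn$, and that $S_1\subset S$ for large $w$.

Suppose the innovation vector is $g\pm w\sqrt n\,e_j$ with $j\in S_1$. The numerator of $Z$ is $g^\top Ag\pm2w\sqrt n(Ag)_j$, and its second moment is at most $Cw^2$. The square root of the denominator is at least $c_2w-|Lg|$, and $E|Lg|^2=1$. So there is $C_1$ such that, for large $w$, the event
\[
\mathcal E=\{-C_1/w<Z\le C_1/w\}
\]
has probability at least $1/2$. With no outlier, its probability $p_0$ is at most $C(w^{-1}+M^{-1/2})$, by \eqref{g1}.

Now allow random outliers on $S$ only. Count the outcomes with no outlier, and those with exactly one, located in $S_1$. For large $w$ the probability of $\mathcal E$ is at least
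\begin{equation}\label{outlier}
\Big(1-\frac{\alpha|S|}n\Big)\Big(p_0+\frac{\alpha|S_1|}{2n}\Big)\ge p_0+c\alpha-C\alpha p_0\log w .
\end{equation}

It remains to restore the outliers outside $S$. Such indices exist only if $\rho>1$, and then $N=M\ge M_0$. Restore them one at a time, and let $|x|\le1$. If $\xi^0$ is the vector just before index $j$ is restored, the form $Q_x$ changes by
\[
2w\sqrt n\,\chi_j(H\xi^0)_j+w^2n\chi_j^2H_{jj}.
\]
By Lemma \ref{matrix}(2), this has mean absolute value at most $C\alpha w^2d_j/n$. It involves only the series containing $j$.

The contribution of the other $N-1$ series to $Q_x$ is independent of that series and has density at most $C$. Indeed, given the $\chi_l$, it is a quadratic form in a shifted normal vector. A shift does not increase the modulus of the characteristic function of such a form, so this modulus is at most the square root of the bound in \eqref{gcf}. Hence restoring index $j$ changes $P(Q_x\le0)$ by at most $C\alpha w^2d_j/n$. The total change is at most $C\alpha/w$.

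Apply this with $x=\pm C_1/w$ and use \eqref{outlier}. We get
\[
P_F(\mathcal E)-P_\Phi(\mathcal E)\ge\alpha\big\{c-C(w^{-1}+M^{-1/2})\log w\big\}.
\]
Choose first $w$ and then $M_0$ large. The right side is then at least a constant multiple of $n^{-\delta/2}$. This completes the proof of (3).

\medskip\noindent{\it Step 6: the lower bound in (1).}
Let $M\ge M_0$. Since $\Phi\in\cF$, Step 5 and the triangle inequality give $\sup_{F\in\cF}\Delta(F)\ge cn^{-\delta/2}$. By Lemma \ref{matrix}(3), this suffices if $T=2$ or $\rho<1/2$. If $T\ge3$ and $1/2\le\rho\le1$, then \eqref{g1} gives
\[
\Delta(\Phi)\ge\phi(1)\kappa-C/M\ge cM^{-1/2}.
\]
If $\rho>1$, then \eqref{g2} and Lemma \ref{matrix}(4) give
\[
\Delta(\Phi)\ge\phi(1)\kappa+c/N-C(\kappa^2+N^{-3/2})\ge c(\kappa+N^{-1}).
\]
Both displays hold for large $M_0$, and they supply the remaining terms of $R$. For $M<M_0$ use Lemma \ref{small} and $R\le C$.

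\medskip\noindent{\it Step 7: part (4).}
Necessity is Lemma \ref{small}. For sufficiency, let $\xi_j$ be the variable $\varepsilon_j\one\{|\varepsilon_j|\le b\}$, centered and scaled to variance one. Then $a_b^2:=E(\varepsilon_j-\xi_j)^2\to0$ as $b\to\infty$. Since $L$ is strictly lower triangular with $\|L\|_F=1$,
\[
E|L\varepsilon-L\xi|^2=a_b^2,\qquad E(\varepsilon^\top A\varepsilon-\xi^\top A\xi)^2\le4a_b^2 .
\]
For fixed $b$, the variable $|L\xi|^2$ has mean one and variance at most $C_b\mu$, which tends to zero as $M\to\infty$. Part (2), with a larger $K$, then shows that $\xi^\top A\xi$ converges in law to $\Phi$. Letting $b\to\infty$, we conclude that $|L\varepsilon|\to1$ in probability and that $\varepsilon^\top A\varepsilon$ converges in law to $\Phi$. Hence $\Delta(F)\to0$.
\end{proof}

\section{Applications}

We first specialize Theorem \ref{main} to the regimes studied by Shen and Pang (2016). Below, $a$ is a fixed number and $m_T\to\infty$ with $m_T=o(T)$.

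\begin{theorem}\label{regimes}
As $T\to\infty$, the normalization $V$ and the worst-case error behave as follows, uniformly in $N\ge1$. The implied constants may also depend on $a$ or on the fixed $\rho$.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\hline
Coefficient & $V\sim$ & $\sup_{F\in\cF}\Delta(F)\asymp$\\
\hline
$|\rho|<1$ fixed & $\dfrac T{1-\rho^2}$ & $(NT)^{-\delta/2}$\\
$\rho=1-\dfrac a{m_T}$, $a>0$ & $\dfrac{Tm_T}{2a}$ & $\Big(\dfrac{m_T}{NT}\Big)^{1/2}+(NT)^{-\delta/2}$\\
$\rho=1-\dfrac aT$ & $T^2\,\dfrac{2a-1+e^{-2a}}{4a^2}$ & $N^{-1/2}+(NT)^{-\delta/2}$\\
$\rho=1+\dfrac a{m_T}$, $a>0$ & $\dfrac{m_T^2\rho^{2T}}{4a^2}$ & $\dfrac{T\rho^{-T}}{m_T\sqrt N}+\dfrac1N+(Nm_T)^{-\delta/2}$\\
$|\rho|>1$ fixed & $\dfrac{\rho^{2T}}{(\rho^2-1)^2}$ & $N^{-\delta/2}$\\[4pt]
\hline
\end{tabular}
\end{center}
In the third row, $V\sim T^2/2$ when $a=0$.
\end{theorem}

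\begin{proof}
The second column follows from $V_T(\pm1)=T(T-1)/2$ and
\[
V_T(\rho)=\frac T{1-\rho^2}-\frac{1-\rho^{2T}}{(1-\rho^2)^2},\qquad|\rho|\ne1 .
\]
In the five rows, $k$ has order $1$, $m_T$, $T$, $m_T$ and $1$. Substitute in \eqref{rate} and apply Theorem \ref{main}(1).
\end{proof}

\begin{remark}
The rates refer to the exact normalization $\sqrt{NV}$. For fixed $|\rho|>1$, the last row and Theorem \ref{main}(4) show that $\sqrt N\rho^{T-2}(\hat\rho-\rho)$ has a normal limit with variance $(1-\rho^{-2})^2$. Theorem 3.2 of Shen and Pang (2016) states variance one. A factor $(1-\rho^{-2})^{-1}$ is missing there from the approximation to the denominator.
\end{remark}

When $|\kappa|$ dominates the remainder in \eqref{edge}, the expansion also gives the leading constant.

\begin{theorem}
Uniformly in $F\in\cF$ and in $(N,T,\rho)$,
\[
\Delta(F)=\frac{|\kappa|}{\sqrt{2\pi e}}+O\big(M^{-1}+n^{-\delta/2}\big).
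\]
In particular, if $\rho=1$, $N\to\infty$ and $T/N^{(1-\delta)/\delta}\to\infty$, then
\[
\sqrt N\,\Delta(F)\longrightarrow\frac2{3\sqrt{\pi e}}\approx0.228 .
\]
At $\rho=1$ the worst-case error is $O(N^{-1/2})$ if and only if $N^{(1-\delta)/\delta}=O(T)$.
\end{theorem}

\begin{proof}
The maximum of $(1+x^2)\phi(x)/2$ is $\phi(1)=(2\pi e)^{-1/2}$, so the first claim follows from \eqref{edge}. At $\rho=1$ we have $M=N$, $n=NT$ and $V'=T(T-1)(T-2)/3$. Thus
\[
\kappa=\frac{2\sqrt2\,(T-2)}{3\sqrt{NT(T-1)}},
\]
which gives the limit. The last claim follows from Theorem \ref{main}(1).
\end{proof}

Finally we consider confidence sets. Let $0<\alpha<1$, and let $q_\beta(\varrho)$ be a $\beta$-quantile of $\hat\rho$ when the coefficient is $\varrho$ and the innovations are normal. Define
\begin{align*}
\mathcal C_1&=\big\{\varrho\in\mathbb R:\sqrt{NV_T(\varrho)}\,|\hat\rho-\varrho|\le\Phi^{-1}(1-\alpha/2)\big\},\\
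\mathcal C_2&=\big\{\varrho\in\mathbb R:q_{\alpha/2}(\varrho)\le\hat\rho\le q_{1-\alpha/2}(\varrho)\big\}.
\end{align*}
Since $\hat\rho$ is scale invariant, neither set requires the innovation variance. The second is the panel form of the construction of Andrews (1993). Mikusheva (2007) proved the uniform asymptotic validity of that construction for one non-explosive series.

\begin{theorem}
For all $F\in\cF$, $N\ge1$, $T\ge2$ and $\rho\in\mathbb R$,
\begin{align*}
|P_F(\rho\in\mathcal C_1)-(1-\alpha)|&\le C\big(M^{-1}+n^{-\delta/2}\big),\\
|P_F(\rho\in\mathcal C_2)-(1-\alpha)|&\le C\big(n^{-\delta/2}+e^{-cM}\big).
\end{align*}
\end{theorem}

\begin{proof}
The approximating functions in \eqref{edge} and \eqref{comp} are continuous, so both bounds also hold for $P_F(Z<x)$. The correction term in \eqref{edge} is even in $x$ and cancels for a symmetric interval. This gives the first bound. The second follows from \eqref{comp}, because $\mathcal C_2$ has exact coverage under normal innovations.
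\end{proof}

\begin{remark}
With three moments, the coverage error of $\mathcal C_2$ is $O((NT)^{-1/2}+e^{-cN})$ uniformly over $|\rho|\le1$. Once $N$ exceeds a constant multiple of $\log T$, it is $O((NT)^{-1/2})$, even at the unit root.
\end{remark}

\end{document}
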